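# Finding and Only Finding Differential Nash Equilibria: A Proof by One Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Follow-the-Ridge (double-FTR) is an algorithm of Bao & Zhang (2023) for general-sum differentiable games. Their main theorem says that, for a suitable learning rate, its strictly stable fixed points are the differential Nash equilibria, and that its Jacobian has real eigenvalues at every fixed point. We give a short, self-contained proof of the full theorem. After linearization, it consists of one scalar identity and one minimization over an ellipsoid. It uses no matrix square root, similarity, congruence or spectral theorem. It also avoids the third derivatives that enter the original proof but are not provided by the hypotheses.

## 1 Introduction

When each player in a differentiable game follows their own gradient, stability and optimality come apart. The dynamics can be attracted to a point that is not a Nash equilibrium, and can be unstable at a point that is one (Mazumdar et al., 2020). Bao & Zhang (2023) showed that a second-order correction, double-FTR, removes both defects locally.

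However, the Jacobian of double-FTR is generally not symmetric, so it is not immediate that its eigenvalues detect the players' curvature. The original proof builds an auxiliary symmetric matrix from a matrix square root. It relates this matrix to the Jacobian by similarity and to the inverse Hessians by congruence, and then applies the spectral theory of symmetric matrices.

We show that the auxiliary matrix can be dispensed with. The Jacobian $L$ satisfies $HL=S$, where $H$ holds the players' own Hessians and $S$ is positive definite. Testing this equation on an eigenvector proves everything except that stable points are equilibria. For that implication we inspect a single direction, the one with the least curvature relative to $S$. This is the classical device behind Rayleigh's principle, and our contribution is the shorter proof that it gives here.

Section 2 fixes the definitions, and Section 3 contains the theorem and its proof. Sections 4 and 5 compare the proof with earlier arguments and credit its ingredients. Section 6 gives two examples concerning the hypotheses.

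## 2 Background

### 2.1 Two-player games and equilibria

One player chooses $x\in\mathbb R^n$ to minimize $f(x,y)$, and the other chooses $y\in\mathbb R^m$ to maximize $g(x,y)$. We keep both assumptions of Bao & Zhang (2023), with their numbering.

**Assumption 1.** The functions $f$ and $g$ are $C^2$, and $\nabla^2_{xx}f$ and $\nabla^2_{yy}g$ are invertible at every point.

For $z=(x,y)$, define the gradient field, its Jacobian, and the block diagonal of that Jacobian:

$$
\omega=\begin{bmatrix}\nabla_x f\\-\nabla_y g\end{bmatrix},\qquad
J=\begin{bmatrix}\nabla^2_{xx}f&\nabla^2_{xy}f\\-\nabla^2_{yx}g&-\nabla^2_{yy}g\end{bmatrix},\qquad
H=\begin{bmatrix}\nabla^2_{xx}f&0\\0&-\nabla^2_{yy}g\end{bmatrix}.
$$

By Assumption 1, all three are continuous in $z$, and $H$ is symmetric and invertible.

**Definition 2.1** (Differential Nash equilibrium; Ratliff et al., 2013)**.** A point $z^*$ is a differential Nash equilibrium (DNE) if $\omega(z^*)=0$ and $H(z^*)\succ0$.

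### 2.2 Stability of gradient-based algorithms

**Definition 2.2** (Strictly stable fixed point)**.** Let $\gamma>0$. The fixed points of $z_{t+1}=z_t-\gamma F(z_t)$ are the zeros of $F$. A fixed point $z^*$ is strictly stable if $|1-\gamma\lambda|<1$ for every eigenvalue $\lambda$ of the Jacobian $DF(z^*)$.

Equivalently, $\rho(I-\gamma DF(z^*))<1$, where $\rho$ is the spectral radius.

## 3 Double Follow-the-Ridge

Fix $c>0$, and give the players learning rates $\gamma$ and $c\gamma$. Double-FTR is the iteration

$$
z_{t+1}=z_t-\gamma\,\omega_{\rm FTR}(z_t),\qquad
\omega_{\rm FTR}=
\begin{bmatrix}I&-(\nabla^2_{xx}f)^{-1}\nabla^2_{xy}g\\-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}f&I\end{bmatrix}
\begin{bmatrix}\nabla_x f\\-c\nabla_y g\end{bmatrix}.
\tag{1}
$$

Multiplying the square matrix in equation 1 on the left by $H$ gives $J^\top$. Hence, as Bao and Zhang observed,

$$
\omega_{\rm FTR}=H^{-1}J^\top C\,\omega,\qquad C:=\operatorname{diag}(I_n,\,cI_m)\succ0.
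\tag{2}
$$

### 3.1 Local convergence

**Assumption 2.** The matrix $J$ is invertible at every fixed point of equation 1.

We state the main theorem with its "appropriate choice of learning rate" made explicit. The range of $\gamma$ is the one used in the original proof.

**Theorem 1** (Bao & Zhang, 2023)**.** *Under Assumptions 1 and 2, the following hold for double-FTR.*

1. *At every fixed point $z^*$, the Jacobian $L:=D\omega_{\rm FTR}(z^*)$ exists and has only real eigenvalues.*
2. *Every DNE is a fixed point, and it is strictly stable exactly when $0<\gamma<2/\rho(L)$.*
3. *For every $\gamma>0$, every strictly stable fixed point is a DNE.*

Intuitively, part 3 holds because the direction of least relative curvature is an eigenvector of $L$. Negative curvature in that direction would push the iterates away.

*Proof.* By equation 2, every zero of $\omega$ is a fixed point. Conversely, $H^{-1}J^\top C$ is invertible at a fixed point, so $\omega$ vanishes there. All three claims therefore concern a point $z^*$ at which $\omega=0$ and $J$ is invertible.

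At such a point, $\omega(z^*+v)=J(z^*)v+o(\|v\|)$, and the factor $H^{-1}J^\top C$ is continuous. So $L$ exists and, with all matrices now evaluated at $z^*$,

$$
HL=S,\qquad S:=J^\top CJ\succ0.
\tag{3}
$$

**(1) Real eigenvalues.** If $Lv=\lambda v$ for a nonzero complex vector $v$, then equation 3 gives

$$
\lambda\;\bar v^\top Hv=\bar v^\top Sv>0.
\tag{4}
$$

Since $H$ is real symmetric, $\bar v^\top Hv$ is real, and hence so is $\lambda$.

**(2) DNE $\Rightarrow$ strictly stable.** If $H\succ0$, equation 4 shows that every eigenvalue $\lambda$ is positive. So $|1-\gamma\lambda|<1$ holds for all of them exactly when $0<\gamma<2/\rho(L)$.

**(3) Strictly stable $\Rightarrow$ DNE.** Let $\mu$ be the minimum of $v^\top Hv$ on the compact ellipsoid $\{v\in\mathbb R^{n+m}:v^\top Sv=1\}$, attained at $u$. By scaling, $v^\top(H-\mu S)v\ge0$ for all real $v$, with equality at $u$. The gradient of this form therefore vanishes at $u$:

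$$
Hu=\mu Su=\mu HLu.
$$

Cancelling $H$ gives $u=\mu Lu$, so $\mu\ne0$ and $1/\mu$ is an eigenvalue of $L$. Strict stability gives $|1-\gamma/\mu|<1$, which forces $\mu>0$. Thus $H\succeq\mu S\succ0$, and $z^*$ is a DNE. $\square$

**Corollary 1** (Local convergence)**.** Under Assumptions 1 and 2, let $z^*$ be a DNE and let $0<\gamma<2/\rho(L)$. Then double-FTR converges to $z^*$ from every sufficiently close starting point.

*Proof.* Ostrowski's theorem states that if a map $G$ is differentiable at a fixed point $z^*$ interior to its domain, and $\rho(DG(z^*))<1$, then its iterates converge to $z^*$ from a neighbourhood of $z^*$ (Ortega & Rheinboldt, 1970, 10.1.3). By Theorem 1, this applies to $G(z)=z-\gamma\,\omega_{\rm FTR}(z)$. $\square$

### 3.2 General preconditioners

The proof used only that $H$ is continuous, symmetric and invertible. It never used that $H$ is built from the blocks of $J$.

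**Remark 1.** Let $P(z)$ be continuous, symmetric and invertible, with $P(z)\succ0$ if and only if $H(z)\succ0$. Then Theorem 1 holds for the field $PJ^\top C\omega$, by the same proof with $P^{-1}$ in place of $H$.

This is the extension in Remark 1 of Bao & Zhang (2023), with invertibility of $P$ stated explicitly. Section 6.2 shows that this condition cannot simply be omitted.

### 3.3 N-player games

Suppose that player $k\in\{1,\dots,K\}$ minimizes $f_k$ over $x_k$ with learning rate $c_k\gamma>0$. Algorithm 3 of Bao & Zhang (2023) makes the simultaneous updates

$$
x_k\leftarrow x_k-\gamma\,(\nabla^2_{x_kx_k}f_k)^{-1}\sum_{i=1}^K c_i\,\nabla^2_{x_kx_i}f_i\,\nabla_{x_i}f_i .
$$

Its field is again given by equation 2, with $\omega=(\nabla_{x_k}f_k)_k$, $J=D\omega$, $H=\operatorname{diag}(\nabla^2_{x_kx_k}f_k)$ and $C=\operatorname{diag}(c_kI)$. Under the $K$-player versions of Assumptions 1 and 2, the proof applies word for word. Their vector form of this update (their equation 5) places $C$ before $J^\top$. That version follows from Remark 1 with $P=H^{-1}C$ and unit weights on $\omega$.

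## 4 Connection with other proofs

The only earlier proof of Theorem 1 that we know is in Appendix A of Bao & Zhang (2023). We take the factorization in equation 2 and the identification of the fixed points from it. The remaining steps differ as follows.

| Step | Original proof | This proof |
|---|---|---|
| Linearization | Differentiate $H^{-1}J^\top C$ | Use its continuity |
| Symmetrization | Form $S^{1/2}$ and the matrix $S^{1/2}H^{-1}S^{1/2}$ similar to $L$ | Not needed |
| Real eigenvalues | Spectral theory of that matrix | Equation 4 |
| DNE $\Rightarrow$ stable | Inversion, congruence, matrix inequalities, similarity | Equation 4 again |
| Stable $\Rightarrow$ DNE | The same chain in reverse | One minimization |

The original argument can be trimmed by using $B=C^{1/2}J$ in place of $S^{1/2}$, since $BLB^{-1}=BH^{-1}B^\top$. This version still needs similarity, congruence and inversion. It also still ends by invoking the theorem that a symmetric matrix has real eigenvalues and is positive definite exactly when they are all positive. When $S=I$, our steps (1)–(3) are essentially the usual proof of that last theorem. So the whole argument after linearization costs what one ingredient of the earlier proof costs, and the reduction to that ingredient disappears.

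One could instead quote that the product of a positive definite matrix and a Hermitian matrix has real eigenvalues, with the same numbers of positive, negative and zero ones as the Hermitian factor (Horn & Johnson, 1985, Theorem 7.6.3). That result contains the whole difficulty left after equation 3. Its standard proof is again by square root, similarity and Sylvester's law of inertia.

## 5 Related work

Mazumdar et al. (2019) constructed dynamics for zero-sum games whose attracting hyperbolic equilibria are the DNE. Their Jacobian is symmetric at critical points, so the issue treated here does not arise. Gupta et al. (2024) gave further second-order methods for the zero-sum case. Wang et al. (2020) introduced Follow-the-Ridge for sequential games and analysed it through a similarity to a block triangular matrix. All three works assume third derivatives, at least at critical points.

Products of a definite and a symmetric matrix also occur in recent work on preconditioned gradient play. Mahesh et al. (2026, Lemma 1) and Thömmes et al. (2026, Theorem 3(b)) treat them by square roots and Sylvester's law. Thömmes et al. also use an identity like our equation 4 to obtain a sufficient condition for stability (their equation 28).

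Our ingredients are classical. Equation 4 is the standard argument that a symmetric definite pencil has real eigenvalues. Step (3) is Rayleigh's extremal characterization of the lowest eigenvalue of such a pencil. See Gantmacher (1959, Chapter X) for both. Linearizing through a merely continuous matrix factor is familiar from the analysis of Newton-type methods (Ortega & Rheinboldt, 1970, Section 10.2). The proof of Theorem 1 derives what it needs of each.

## 6 Examples

Both examples use $c=1$. Neither is needed for the proof.

### 6.1 A game without third derivatives

Take $n=m=1$, $f=x^2/2+|x|^3/6$ and $g=xy-y^2/2$. Then

$$
J=\begin{bmatrix}1+|x|&0\\-1&1\end{bmatrix},\qquad
H^{-1}J^\top=\begin{bmatrix}1&-1/(1+|x|)\\0&1\end{bmatrix}.
$$

Both assumptions hold, and the origin is a DNE. The factor $H^{-1}J^\top$ is not differentiable there, so the product rule used in the original proof does not apply. Equation 3 still holds and gives $L=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$. The origin is strictly stable exactly when $0<\gamma<3-\sqrt5$.

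### 6.2 A singular preconditioner

Take $n=2$, $m=1$, $e=(1,0)^\top$, $f=-\|x+e\|^2/2$ and $g=-y^2/2$. Then $J=H=\operatorname{diag}(-1,-1,1)$, so both assumptions hold. Let

$$
P=\operatorname{diag}(P_x,1),\qquad P_x=\begin{bmatrix}x_1&x_2\\x_2&-x_1\end{bmatrix}.
$$

Neither $P_x$ nor $\nabla^2_{xx}f$ is ever positive definite. Thus $P$ meets every condition of Remark 1 except invertibility, and it meets the definiteness condition block by block. Since $P_xe=x$,

$$
PJ^\top\omega=\big(P_x(x+e),\,y\big)=z+O(\|z\|^2).
$$

The origin is therefore strictly stable for $0<\gamma<2$. It is not a DNE, because $\nabla_xf(0)=-e\neq0$. This does not affect Theorem 1, where $P=H^{-1}$.

## 7 Conclusion

We proved the main theorem of Bao & Zhang (2023) under its original assumptions and for the full range of learning rates. Testing $HL=S$ on an eigenvector gives the real spectrum and the stability of every DNE, and one minimization gives the converse. The same proof covers invertible preconditioners and any number of players.
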